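# The Trade-off between Design Size and Input Variables in Reynolds Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reynolds networks (ReyNets) of Sannai, Kawano and Kumagai make group averaging affordable in two ways. They average over a subset $H$ of the symmetric group, and they feed only $d$ entries of the input tensor to the averaged network. We determine how far both reductions can go together without losing universality. For tensors of order $\ell\ge2$ on $n$ nodes and $d=n^\alpha$ with small fixed $\alpha$, the least possible size of $H$ is
$$n^{\ell^2/(4\alpha)+\ell/2+O(\sqrt\alpha)}.$$
The lower bound holds for every choice of permutations, entries and network widths. For graphs, it shows that a universal model with $O(n^2)$ permutations needs $n^{4/7-o(1)}$ input variables. If $H$ is unrestricted, the least number of variables for graphs is $\log_2n-\log_2\log_2n+O(1)$. We also show that the cyclic designs of the original construction are far from optimal at large fixed depth.

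## 1 Introduction

Universal approximation is easy to obtain for a symmetric model if cost is ignored: one averages a neural network over the whole group. For graphs on $n$ nodes this takes $n!$ evaluations of a network with $n^2$ inputs. Sannai et al. (2021) proposed to reduce both numbers. They replace $S_n$ by products $H_D$ of $D$ cyclic groups, which have about $n^D$ elements, and they restrict the inner network to $d$ input variables. Their graph experiments include a model with $O(n^2)$ permutations and $d=4$. They relate a sufficient value of $d$ to an algebraic quantity, the Reynolds dimension, and conjecture that it is independent of $n$.

If the average has to agree exactly with the average over $S_n$, a known example forces $d$ to grow linearly in $n$ (Section 7). The definition of a ReyNet does not impose this agreement, since it averages an arbitrary neural network over the subset. We therefore ask the question in its most generous form. If the permutations and the $d$ variables may be chosen freely, what is the least number $h(n,d)$ of permutations that gives a universal model?

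For graphs, our answers are as follows.

| Number of variables $d$ | Least number of permutations |
|---|---|
| $d<\log_2(n/\log_2n)-1$ | no subset of $S_n$ suffices |
| $d\ge\log_2(n/\log_2n)+11$ | some subset suffices |
| $C\log n\le d\le n^{1/3}$ | $\exp\Theta\big(\log^2n/\log(d/\log n)\big)$ |
| $d=n^\alpha$, with $\alpha$ small and fixed | $n^{1/\alpha+1+O(\sqrt\alpha)}$ |

Thus, with $n^m$ permutations and $m$ a large constant, the optimal number of variables is $n^{1/(m-1+O(m^{-1/2}))}$. The cyclic designs of the same size need at least $\sqrt n/(5m)$ variables.

The lower bound comes from sparse inputs. When a tensor has about $n^{\ell/2}$ ones, few permutations bring many of them into view at once, and the average loses too much information. For the upper bound, we show that these are essentially the hardest inputs. A random set of permutations separates all pairs of inputs, except possibly pairs of this critical complexity that differ in few entries. We separate the remaining pairs by a structured set of permutations that computes prescribed polynomials.

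## 2 Previous Work

**Averaging over Subsets.** Networks built by group averaging were studied by Yarotsky (2022). Janossy pooling and relational pooling (Murphy et al., 2019a;b) lower the cost by sampling permutations or by reading only a few nodes. Frame averaging uses subsets that depend on the input (Puny et al., 2022), and Dym et al. (2024) studied its continuity. Tahmasebi and Weber (2025) showed that exact invariance can require the whole group $G$, while $O(\log|G|)$ elements give approximate invariance. Their bounds measure the cost of invariance. Ours measure the cost of retaining information.

**Universality.** The closest work is Sannai et al. (2021; 2024), whose model we study. Lower bounds for universal invariant models are known for other resources, including the hidden tensor order (Maron et al., 2019) and the pooled dimension (Syed et al., 2026). We leave all widths unrestricted. We know of no earlier sharp trade-off between the number of permutations and the number of variables.

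**Reconstruction and Designs.** Recovering an object from a multiset of partial views is a classical problem (Alon et al., 1989; Mossel and Ross, 2015; Spinoza and West, 2019). In our setting the views can be designed, and one design must serve every input. Our comparison of a counting bound with a random construction follows the coin-weighing argument of Erdős and Rényi (1963). Our sets of variables are sunflowers in the sense of Erdős and Rado (1960). The products of differences in Section 6.2 adapt the null designs, or trades, of Graver and Jurkat (1973) and Graham et al. (1980).

## 3 Reduced ReyNets and Decks

In this section, we turn universality into a finite problem. Fix $\ell\ge2$ and put $N=n^\ell$. Elements of $[n]$ are *nodes* and elements of $[n]^\ell$ are *entries*. The action of $S_n$ is $(g\cdot X)_e=X_{g^{-1}(e)}$. Throughout, $n$ is sufficiently large. Constants in the proofs may depend on $\ell$, and on $\alpha$ once it is fixed.

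**Definition 1 (Reduced ReyNet).** Take a nonempty *averaging set* $H\subset S_n$ and a *window* $S\subset[n]^\ell$. A reduced ReyNet on $(H,S)$ is a function
$$\mathcal I(X)=\mathcal M\Big(\frac1{|H|}\sum_{g\in H}\mathcal N\big((g\cdot X)|_S\big)\Big),$$
where $\mathcal N$ and $\mathcal M$ are ReLU multilayer perceptrons (MLPs) of any size. The pair $(H,S)$ is *universal* if these functions approximate every continuous invariant function on $\mathbb R^{N}$ uniformly on each compact set. Let $h(n,d)$ be the least $|H|$ over universal pairs with $|S|\le d$, or $\infty$ if there is no such pair.

After the orbit sum is taken, a reduced invariant ReyNet of Sannai et al. with hidden order $m$ has this form with $m$ *heads*: averages over $H_1,\dots,H_m$ are concatenated before $\mathcal M$ is applied. The bounds of Section 4 allow several heads, and our constructions use only one.

**Definition 2 (Deck).** The vector $(g\cdot X)|_S$ is a *card* of $X$. The *deck* of $X$ is the multiset of its cards for $g\in H$.

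**Lemma 3.** *If $(H,S)$ is universal, then tensors with equal decks lie in the same orbit. If distinct tensors in $\{0,1\}^N$ have distinct decks, then $(H,S)$ is universal.*

*Proof.* A ReyNet depends only on the deck, and the distance to an orbit is continuous and invariant. This proves the first claim.

For the second, suppose that real tensors $X,Y$ have equal decks and $X_e\ne Y_e$. Applying the indicator of the value $X_e$ entrywise gives distinct binary tensors with equal decks, a contradiction. So the deck determines every real tensor. Distinct finite multisets are separated by the sum of some polynomial. Hence the $H$-averages of polynomials on $\mathbb R^S$ separate points. By the Stone–Weierstrass theorem, polynomials in finitely many such averages are dense on each compact set. It remains to approximate the inner and outer polynomials by MLPs. ∎

From now on, all tensors are binary, and we call $0$ and $1$ *colors*.

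## 4 Lower Bound for Arbitrary Averaging Sets

In this section, we bound $h$ from below. Put
$$\mu(\alpha)=\frac{\ell^2}{4\alpha}+\frac\ell2 .$$

**Theorem 4 (Lower Bound).** *Fix $\alpha>0$ and an integer $k$ with $1<k\alpha<3\ell/4$. Then*
$$\log_nh(n,n^\alpha)\ge(k+1)(\ell-k\alpha)-\alpha-o(1).\tag{1}$$
*In particular, $\log_nh(n,n^\alpha)\ge\mu(\alpha)-3\alpha-o(1)$ whenever $0<\alpha<\ell/4$.*

As an example, take $\ell=k=2$ and $1/2<\alpha<4/7$. The right side of (1) tends to $6-7\alpha>2$. Hence a universal graph model with $O(n^2)$ permutations needs $n^{4/7-o(1)}$ variables.

### 4.1 Proof of Theorem 4

**Proposition 5.** *Let $(H,S)$ be universal with $|S|\le d$. Let $k\ge0$ and $3n\le w\le N^{3/4}$ be integers, and put $B=\sum_{i\le k}\binom di$. Then*
$$B\log_2(|H|+1)>w\qquad\text{or}\qquad|H|>\frac{w}{2\log_2(2d+1)}\Big(\frac N{dw}\Big)^{k+1}.$$

*Proof.* Suppose that both inequalities fail. Choose $X$ uniformly among the tensors with exactly $w$ ones. Call a card *heavy* if it has more than $k$ ones.

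Any $k+1$ given entries are all ones with probability at most $(w/N)^{k+1}$. Also $j\le(k+1)\binom j{k+1}$ for $j>k$. So the expected total number of ones on heavy cards is at most
$$|H|(k+1)\binom d{k+1}\Big(\frac wN\Big)^{k+1}\le\frac u2,\qquad\text{where } u=\frac w{\log_2(2d+1)}.$$
For at least half of the tensors, this total is at most $u$.

We count the decks of these tensors. The heavy cards can be written as a word of length $\lfloor u\rfloor$ over $2d+1$ symbols. Each symbol is either a blank, or a position of the window with a flag saying whether the card ends there. This gives at most $2^w$ possibilities. The multiplicities of the other cards have at most $(|H|+1)^B\le2^w$ possibilities.

By Lemma 3, each deck belongs to at most $n!$ tensors. Since $N/w\ge\sqrt n$, we obtain
$$\tfrac12n^{w/2}\le\tfrac12\binom Nw\le4^w\,n!\le4^wn^{w/3},$$
which is false for large $n$. ∎

The proof also applies to several heads, with $|H|$ and $d$ summed over the heads. One regards each card as a subset of the disjoint union of the windows. The number of empty cards of a head is determined by its other cards.

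To prove Theorem 4, take $d=\lfloor n^\alpha\rfloor$ and $w=\lceil n^{k\alpha}\log^2n\rceil$. Since $B=O(n^{k\alpha})$, the first alternative gives $\log|H|=\Omega(\log^2n)$, which is more than required. The second gives (1).

For the last assertion, choose $k$ so that $k\alpha=\ell/2+\varepsilon$ with $0<\varepsilon\le\alpha$. Then
$$(k+1)(\ell-k\alpha)-\alpha=\mu(\alpha)-\varepsilon^2/\alpha-\varepsilon-\alpha\ge\mu(\alpha)-3\alpha.\qquad∎$$

## 5 Random Averaging Sets

In this section, we prepare the tools used by all our constructions.

Suppose that $S\subset[v]^\ell$ with $v\le n/2$. We call the elements of $[v]$ *slots*, and an injection $\phi:[v]\to[n]$ a *placement*. It shows the card $(X_{\phi(e)})_{e\in S}$. Each placement is the restriction of $g^{-1}$ for $(n-v)!$ permutations $g$. Thus every multiset of at most $(n-v)!$ placements is realized by a subset $H$ of the same size. All multisets below satisfy this bound.

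A *sample of intensity $M$* gives the placements independent Poisson multiplicities, with equal means that sum to $M$. Regard a deck as a vector of multiplicities indexed by cards. For $X\ne Y$, put
$$\operatorname{col}(X,Y)=\max_b\Pr[\operatorname{deck}(X)-\operatorname{deck}(Y)=b].$$
This quantity is symmetric in $X$ and $Y$.

**Lemma 6 (Anti-concentration).** *Let $\lambda_c$ be the expected number of sampled placements on which $X$ shows the card $c$ and $Y$ shows a different card. Then*
$$\operatorname{col}(X,Y)\le\prod_c(1+\lambda_c/2)^{-1/8}.$$

*Proof.* A Poisson variable of mean $\lambda$ takes each value with probability at most $(1+\lambda)^{-1/2}$. For $\lambda<1$, its largest point mass is $e^{-\lambda}$. For $\lambda\ge1$, Stirling's formula bounds that mass by $(2\pi\lfloor\lambda\rfloor)^{-1/2}$.

Fix a set $U$ of cards. For $c\in U$, let $Z_c$ count the sampled placements on which $X$ shows $c$ and $Y$ shows a card outside $U$. These are independent Poisson variables, with means $\lambda_c^U$, say. Condition on the multiplicities of all other placements. For $c\in U$, the $c$-coordinate of the deck difference is then $Z_c$ plus a constant. Therefore
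$$\operatorname{col}(X,Y)\le\prod_{c\in U}(1+\lambda_c^U)^{-1/2}.$$

Now choose $U$ uniformly at random. Given $c\in U$, the variables $\lambda_c^U$ and $\lambda_c-\lambda_c^U$ have the same distribution. So with probability at least $1/4$, we have both $c\in U$ and $\lambda_c^U\ge\lambda_c/2$. Take logarithms and average over $U$. ∎

**Definition 7 (Flower).** Take disjoint ordered sets of slots: a *hub* $Q$ of size $2\ell$, and *petals* $P_1,\dots,P_t$ of size $\ell$. The *flower* is the window $\bigcup_i(Q\cup P_i)^\ell$, which has at most $(3\ell)^\ell t$ entries. A card is a word of $t$ *letters*, the $i$-th letter being its restriction to $(Q\cup P_i)^\ell$. The card is *$k$-varied* if no letter occurs more than $t-k$ times.

Let $p_k(X,Y)$ be the probability that, on a uniform placement of the flower, $X$ shows a $k$-varied card and $Y$ shows a different card.

**Lemma 8.** *For the flower and $1\le k\le t/3$, we have*
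$$\operatorname{col}(X,Y)\le\exp\Big(-\frac1{24}\min\Big\{Mp_k(X,Y),\binom tk\Big\}\Big).$$
*We also have $\operatorname{col}(X,Y)\le(1+M/(2N))^{-1/8}$ for all $X\ne Y$.*

*Proof.* In a $k$-varied word, some set of letters occupies between $k$ and $t-k$ positions. Indeed, take one letter that occurs at least $k$ times if there is one. Otherwise, add letters until they occupy at least $k$ positions, and hence fewer than $2k$. So the word has at least $\binom tk$ rearrangements. They all have the same $\lambda_c$, by symmetry of the petals.

If some $k$-varied card has $\lambda_c>1$, then $\sum_c\min(1,\lambda_c)\ge\binom tk$. Otherwise this sum is at least $Mp_k$. Now use Lemma 6 and $\log(1+\lambda/2)\ge\min(1,\lambda)/3$.

The hub covers a given entry with probability at least $1/N$. Thus $\sum_c\lambda_c\ge M/N$, and Lemma 6 gives the second bound. ∎

Highly structured tensors rarely show varied cards. To compensate, we prove that there are few of them.

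**Definition 9 (Slice).** A *slice* of arity $j$ is a word $\sigma$ of length $\ell$ made of nodes and variables $y_1,\dots,y_j$, where all the variables occur and first occur in this order. Its nodes form its *kernel*. A *filling* is a $j$-tuple of distinct nodes outside the kernel. Substitution turns a filling into an entry, so $X$ gives it a color.

For $j\ge1$, we call $X$ *$(r,w)$-rich on $\sigma$* if, for every set of at most $r$ nodes, each color has at least $w$ fillings that avoid this set. Let $w_r(X)$ be the largest $w\ge0$ for which this holds on some slice. Let $\nu(X)$ be the least $r\ge1$ with $w_r(X)=0$.

The slices with empty kernel partition the entries into $O(1)$ *types*. The only slice of arity $\ell$ is the *top type*, whose entries have $\ell$ distinct nodes. Note that $w_r(X)$ is nonincreasing in $r$.

**Lemma 10 (Counting).** *For $r\ge1$, at most $\exp(Cr^\ell(w+1)\log n)$ tensors satisfy $w_r(X)\le w$, where $C$ depends only on $\ell$.*

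*Proof.* Let $e^{L_j}$ be the largest number of restrictions of these tensors to a slice of arity $j$. Then $L_0\le\log2$.

On a slice of arity $j\ge1$, there are a color and a set $Z$ of at most $r$ nodes such that at most $w$ fillings of that color avoid $Z$. Record the color, the set $Z$ and these fillings. This determines the colors of all fillings that avoid $Z$. The other entries of the slice lie in at most $jr$ slices of arity $j-1$. Hence
$$L_j\le O((r+w)\log n)+\ell rL_{j-1},$$
and $L_j=O(r^j(w+1)\log n)$. Sum over the types. ∎

**Lemma 11.** *(a) If $\nu(X)>\ell(2k+2)$ and $2k\le t$, then $p_k(X,Y)\ge n^{-\ell(2k+2)}$ for all $Y\ne X$.*

*(b) There is $C_0=C_0(\ell)$ such that, for $M\ge n^{C_0}$, the sum of $\operatorname{col}(X,Y)$ over all pairs with $\nu(X),\nu(Y)\le6\ell$ is $o(1)$.*

*Proof.* (a) Take a slice on which $X$ is $(\ell(2k+2),1)$-rich. Place the hub so that it covers the kernel and an entry where $X$ and $Y$ differ. Greedily place $k$ petals that begin with fillings of color $0$, and $k$ that begin with fillings of color $1$. Every extension of this partial placement counts toward $p_k$.

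(b) By Lemma 10, there are $n^{O(1)}$ such pairs, with an exponent depending only on $\ell$. Apply the second bound of Lemma 8. ∎

## 6 Nearly Optimal ReyNets and Universality

In this section, we match both terms of the exponent $\mu(\alpha)$.

**Theorem 12 (Universality).** *There is $\alpha_0=\alpha_0(\ell)>0$ such that, for each $0<\alpha<\alpha_0$ and all sufficiently large $n$,*
$$\mu(\alpha)-4\alpha\le\log_nh(n,n^\alpha)\le\mu(\alpha)+9\ell\sqrt\alpha .$$

The first inequality follows from Theorem 4. For the second, we set
$$\eta=2\ell\sqrt\alpha,\qquad\delta=\lceil n^{\ell/2-\eta}\rceil,\qquad t=\Big\lfloor\frac{n^\alpha}{4(3\ell)^\ell}\Big\rfloor,$$
$$K=\lceil\ell/\alpha\rceil+2,\qquad r=100\ell^2K,\qquad M=n^{\mu(\alpha)+4\eta}.$$
We choose $\alpha_0$ so that $\eta\le1/2$ and $\mu(\alpha)\ge\max(C_0,6\ell+2)$. Note that $K$ and $r$ are constants and that $\eta^2/\alpha\ge8\ell$.

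### 6.1 Finding Varied Cards

Consider tuples of at most $\ell$ distinct nodes. Call a family of $w$ such tuples *spread* if each node lies in at most $2\ell w/r$ of them. Then any $4\ell K$ nodes meet at most $w/10$ members.

**Lemma 13.** *Suppose that every set of at most $r$ nodes is avoided by at least $w\ge r$ members of a family. Then the family has a spread subfamily of size $w$.*

*Proof.* Choose members one at a time, avoiding the nodes that already lie in $\lceil\ell w/r\rceil$ chosen members. While fewer than $w$ members are chosen, there are at most $r$ such nodes, so the process can continue. ∎

Fix the position of the hub. Let $\Omega$ be the set of possible positions of a petal, that is, the $\ell$-tuples of distinct nodes outside the hub. The *lift* of a family of $j$-tuples is the set of positions that begin with one of its members. The lift of a spread family of size $w$ has density at least $w/(2n^j)$ in $\Omega$. Moreover, at least half of it avoids any given $\ell K$ nodes.

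**Lemma 14 (Hitting).** *Fix a tensor, the position of the hub, and $1\le k\le K$. Divide the letters into plain and marked ones, so that at least a fifth of $\Omega$ shows plain letters. Let $F_1,\dots,F_k\subset\Omega$ show only marked letters and have densities $\rho_i>0$. For $i\ge2$, assume that at least half of $F_i$ avoids any given $\ell K$ nodes.*

*If the petals are placed uniformly, then with probability at least $c\prod_i\min(1,t\rho_i)$ the card is $k$-varied and some petal lies in $F_1$. Here $c>0$ is a constant.*

*Proof.* Choose disjoint blocks of petals of sizes $b_i=\lceil\min(t,1/\rho_i)/(8k)\rceil$, and $k$ further reserve petals. Since $t=o(n)$, a petal is uniform on a $1-o(1)$ fraction of $\Omega$ when any other petals are given.

Select one petal in each block. Consider the event that, for every $i$, the selected petal is the only petal of block $i$ lying in $F_i$, and that all reserve petals are plain. We reveal the petals in three steps.

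1. The selected petals lie in their sets with probability at least $\prod_i(\rho_i/2)$.
2. Given their positions, some other petal of a block lies in that block's set with probability at most $\sum_i2\rho_i(b_i-1)\le1/4$.
3. Given all the blocks, the reserve petals are plain with probability at least $6^{-k}$.

The $\prod_ib_i$ events obtained from different selections are disjoint. Each gives at least $k$ marked letters and $k$ plain letters, and hence a $k$-varied card. ∎

### 6.2 Detecting Small Differences

An *elementary product* is a polynomial $\prod_{i=1}^u(x_{a_i}-x_{b_i})$ in which the $2u$ entries are pairwise node-disjoint, and $a_i,b_i$ have a common type $\theta_i$. Its *signature* is $(\theta_1,\dots,\theta_u)$.

Our second window has no hub. It has two special petals $A,A'$ and two pools of $t$ petals, and it contains $P^\ell$ for each petal $P$.

**Lemma 15 (Trades).** *Let $2\le s\le K$. Take at most $\binom t{s-1}$ polynomials. Suppose that each is a sum of elementary products of a single signature, of length $s$ or $s+1$, and that there are $T$ products in total. Then there is a multiset of at most $2^sT$ placements of the second window with the following property.*

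*For each of the polynomials $f$, there is a function $\Phi_f$ of the card whose sum over the deck of any $X$ is $f(X)$. Exchanging the positions of $A$ and $A'$ changes the sign of $\Phi_f$.*

*Proof.* To each $f$ with signature $(\theta_1,\dots,\theta_u)$, assign its own set $J_f=\{P_2,\dots,P_u\}$ of petals. Use the first pool when $u=s$ and the second when $u=s+1$. Then no assigned set contains another. Let $\xi_\theta(P)$ be the value of the card at the entry obtained by filling the type $\theta$ with the first slots of $P$. Define
$$\Phi_f=\big(\xi_{\theta_1}(A)-\xi_{\theta_1}(A')\big)\prod_{i=2}^u\xi_{\theta_i}(P_i).$$

Consider one elementary product of $f$. Extend the fillings of its entries to disjoint $\ell$-tuples, which we again denote by $a_i,b_i$. Put the pool petals outside $J_f$ at fixed unused positions. For each $I\subset\{2,\dots,u\}$, form one placement as follows:

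- Put $P_i$ at $b_i$ if $i\in I$, and at $a_i$ otherwise.
- Put $(A,A')$ at $(a_1,b_1)$ if $|I|$ is even, and at $(b_1,a_1)$ otherwise.

The sum of $\Phi_f$ over these placements is the elementary product. For another polynomial $f'$, some $P_i\in J_f$ lies outside $J_{f'}$. Adding $i$ to $I$, or removing it, changes the sign of $\Phi_{f'}$. So the sum of $\Phi_{f'}$ over these placements is zero. Take the union of the placements over all products. ∎

We would like to compute many linear forms in $X$. In Lemma 15, however, many polynomials can be computed only if their degree is high. We therefore multiply the linear forms by a factor that provably does not vanish.

**Proposition 16 (Small Differences).** *There is a system as in Lemma 15, using at most $n^{\mu(\alpha)}$ placements, whose polynomials separate $X$ and $Y$ whenever the following two conditions hold:*

1. *$X$ is $(r,\delta)$-rich on the top type.*
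2. *On some type $\theta$, the set $\Delta$ of entries where $X$ and $Y$ differ satisfies $0<|\Delta|\le\delta$ and $|\Delta|<|\theta|/4$.*

*Proof.* Put $s=\lceil(\ell/2-\eta)/\alpha\rceil+2\le K$. A *sequence* will mean $s$ pairwise node-disjoint entries of the top type. Fix $2\ell+1$ mutually node-disjoint *base sequences*. We choose three further families.

First, choose $O(\log n)$ sets $U\subset[n]$ such that, for any disjoint $I,J\subset[n]$ with $|I|+|J|\le2\ell(s+1)$, some $U$ contains $I$ and avoids $J$. Uniform random sets work, by a union bound.

Second, fix a type $\theta$ and a set $U$. Consider the ordered pairs $(e,e')$ of node-disjoint entries of type $\theta$ inside $U$. Let $\Lambda$ be the sum of $x_e-x_{e'}$ over a uniformly random subset of these pairs. If a vector $z$ has $z_e\ne z_{e'}$ for some pair, then $\Pr[\Lambda(z)=0]\le1/2$. At most $(2N+1)^\delta$ vectors in $\{0,\pm1\}^\theta$ have at most $\delta$ nonzero coordinates. So we can fix $O(\delta\log n)$ forms $\Lambda$ such that each of these vectors that has such a pair is detected by one of the forms.

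Third, we choose a family $\mathcal R$ of sequences. We require the following for all spread families $\mathcal F^0,\mathcal F^1$ of $\delta$ top entries each, all $\epsilon\in\{0,1\}^s$, and all sets $Z$ of at most $\ell(s+2)$ nodes: some $\mathbf a\in\mathcal R$ avoids $Z$ and has $a_i\in\mathcal F^{\epsilon_i}$ for every $i$. By spreadness, $s$ independent uniform entries form such a sequence with probability at least $(\delta/(2N))^s$. There are $\exp(O(\delta\log n))$ requirements, so we can take
$$|\mathcal R|=O\big(\delta\log n\,(N/\delta)^s\big).$$

For each $U$ and each base sequence $\mathbf b$ that avoids $U$, define
$$R_{U,\mathbf b}=\sum_{\substack{\mathbf a\in\mathcal R\\ \mathbf a\text{ avoids }U\text{ and }\mathbf b}}\ \prod_{i=1}^s(x_{a_i}-x_{b_i}).$$
Our polynomials are $R_{U,\mathbf b}$ and $\Lambda R_{U,\mathbf b}$, for all forms $\Lambda$ belonging to $U$. Their number is $O(\delta\log^2n)\le\binom t{s-1}$. They contain $O(N^3(N/\delta)^s)$ elementary products in total. The exponent of $n$ here is at most
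$$3\ell+\Big(\frac{\ell/2-\eta}{\alpha}+3\Big)\Big(\frac\ell2+\eta\Big)\le\frac{\ell^2}{4\alpha}-\frac{\eta^2}\alpha+6\ell<\mu(\alpha),$$
which proves the bound on the number of placements.

Now let $X,Y$ satisfy the two conditions. Choose $e\in\Delta$ and a node-disjoint entry $e'\in\theta\setminus\Delta$. Some base sequence $\mathbf b$ avoids both. By Lemma 13, each color of $X$ contains a spread family of $\delta$ top entries. Hence some $\mathbf a\in\mathcal R$ avoids $e,e',\mathbf b$ and satisfies $X_{a_i}=1-X_{b_i}$ for all $i$. Choose $U$ containing the nodes of $e,e'$ and avoiding those of $\mathbf a,\mathbf b$.

Every nonzero term of $R_{U,\mathbf b}(X)$ equals $\prod_i(1-2X_{b_i})$, and the term of $\mathbf a$ is nonzero. Therefore $R_{U,\mathbf b}(X)\ne0$. If all our polynomials agreed on $X$ and $Y$, division would give $\Lambda(X-Y)=0$ for all forms belonging to $\theta$ and $U$. This contradicts the choice of the forms. ∎

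### 6.3 Proof of Theorem 12

We put the flower and the second window on disjoint slots. Together they have at most $n^\alpha$ entries. We use two kinds of placements.

- We take the placements of Proposition 16 and extend them to the flower in a fixed way.
- We take a sample of intensity $M$ on the flower and extend each sampled placement to the second window. We include it twice, once with the positions of $A$ and $A'$ exchanged.

With probability $1-o(1)$, there are at most $5M\le n^{\mu(\alpha)+9\ell\sqrt\alpha}$ placements.

Placements of the second kind contribute zero to every $\Phi_f$, so the pairs covered by Proposition 16 always have distinct decks. For any other pair, equality of decks forces the deck difference of the sample to take a prescribed value. By Lemma 3, it suffices to show that the sum of $\operatorname{col}(X,Y)$ over these other pairs is $o(1)$.

Order each pair so that $w:=w_r(X)\ge w_r(Y)$.

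**Pairs with $w<r$.** There are $n^{O(1)}$ such pairs by Lemma 10. Those with $\nu(X),\nu(Y)\le6\ell$ are handled by Lemma 11(b). For the others, Lemmas 11(a) and 8 with $k=2$ give $\operatorname{col}(X,Y)\le\exp(-\binom t2/24)$, which suffices.

**Reduction for $w\ge r$.** Write $w=n^\omega$ and put $k=\lceil\omega/\alpha+\sqrt\alpha\rceil\le K$. Then $\binom tk\ge w\log^2n$. Let $p=\max\{p_k(X,Y),p_k(Y,X)\}$. We claim that
$$\log_n(w/p)\le\mu(\alpha)+\tfrac72\eta+o(1)\tag{2}$$
uniformly over the remaining pairs. Given (2), Lemma 8 yields $\operatorname{col}(X,Y)\le\exp(-w\log^2n/24)$. By Lemma 10, there are $\exp(O(w\log n))$ pairs for each $w$. Summing over $w$ then finishes the proof.

To prove (2), take a slice $\sigma$ on which $X$ is $(r,w)$-rich, and let $j$ be its arity.

**Noncritical pairs.** Suppose that $j<\ell$ or $|\omega-\ell/2|\ge\eta$. In both cases, $\omega(j-\omega)\le\ell^2/4-\eta^2$.

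Fix a hub position that covers the kernel of $\sigma$ and an entry where $X$ and $Y$ differ. It has probability at least $n^{-2\ell}$. Call a letter plain if its petal begins with a filling of the majority color of $X$ on $\sigma$, with ties broken arbitrarily. Let every $F_i$ be the lift of a spread family of $w$ fillings of the other color. Lemma 14 gives $p\ge c\,n^{-2\ell}(w/n^j)^k$. Since $k\le\omega/\alpha+2$,
$$\log_n(w/p)\le\frac{\omega(j-\omega)}\alpha+5\ell+o(1)\le\frac{\ell^2}{4\alpha}.$$

**Critical pairs.** Now $j=\ell$ and $|\omega-\ell/2|<\eta$, so $\delta\le w\le N/t$. Neither tensor is $(r,w+1)$-rich on the top type. Thus each has a *rare* color, which it takes on at most $w+r\ell n^{\ell-1}=o(N)$ top entries. We show that
$$p\ge c\,\frac{t\delta}N\Big(\frac{tw}N\Big)^{k-1}.\tag{3}$$

Choose a type $\theta$ on which $X$ and $Y$ differ, taking the top type if possible. Let $\Delta\subset\theta$ be the set where they differ.

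First suppose that $|\Delta|\ge|\theta|/4$. The hub covers an entry of $\Delta$ with probability at least $1/4$. The application of Lemma 14 made above now gives $p\ge c(tw/N)^k$, which implies (3).

Next suppose that $|\Delta|<|\theta|/4$. Since the pair is not covered by Proposition 16, we have $|\Delta|>\delta$. Let $a$ be a majority color of $X$ on $\theta$. Both tensors have color $a$ on at least a quarter of $\theta$. Put $W=X$ if $X$ has color $1-a$ on at least $\delta/2$ entries of $\Delta$, and put $W=Y$ otherwise. In either case, $W$ has color $1-a$ on a set $\Delta'\subset\Delta$ of size at least $\delta/2$.

We check that any $r$ nodes are avoided by at least $w/2$ top entries of the rare color of $W$. This is clear if $W=X$. It is also clear if $\theta$ is not the top type, because $X$ and $Y$ then agree on the top type. In the remaining case, both rare colors equal $1-a$, and $Y$ retains all but fewer than $\delta/2\le w/2$ of the rare entries of $X$.

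With probability $1-o(1)$, at least half of the entries of $\Delta'$ avoid the hub. For such a hub, we apply Lemma 14 to $W$ with the following choices:

- A letter is plain if its petal shows color $a$ on type $\theta$ and does not show the rare color on the top type. These positions have density at least $1/4-o(1)$.
- $F_1$ is the lift of the fillings of $\Delta'$. Its density is at least $\delta/(8N)$.
- $F_2,\dots,F_k$ are the lift of a spread family of $\lceil w/2\rceil$ rare top entries.

A petal in $F_1$ makes the cards of $X$ and $Y$ differ, so (3) follows.

Finally, we have $t^k\ge w$, $w/\delta\le n^{2\eta}$ and $k\le\omega/\alpha+1+\sqrt\alpha$. Hence (3) gives
$$\log_n(w/p)\le2\eta+k(\ell-\omega)+o(1)\le2\eta+\frac{\ell^2}{4\alpha}+\Big(\frac\ell2+\eta\Big)+\ell\sqrt\alpha+o(1).$$
This is (2). ∎

## 7 Limits on the Number of Input Variables

So far, the window has had polynomial size. Smaller windows are possible at a superpolynomial price. The results of this section are proved in the appendix.

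**Theorem 17 (Few Variables).** *There is $C=C(\ell)$ such that, uniformly for $C\log n\le d\le n^{1/3}$,*
$$\log h(n,d)=\Theta\Big(\frac{\log^2n}{\log(d/\log n)}\Big).$$

**Theorem 18 (Threshold).** *If $h(n,d)<\infty$, then $d\ge\log_2(n^{\ell-1}/\log_2n)-1$. For $\ell=2$, we have $h(n,d)<\infty$ whenever $d\ge\log_2(n/\log_2n)+11$.*

We now compare these bounds with particular averaging sets. We use the following case of a theorem of Spinoza and West (2019).

> Two disjoint unions of cycles with the same number of nodes, in which every cycle has length greater than $k$, have the same number of induced copies of each graph on at most $k$ nodes.

Let $\ell=2$, and suppose that averaging over $H$ agrees with averaging over $S_n$ for all functions of the window. Then the deck depends only on the induced subgraph counts on at most $2d$ nodes. Comparing one cycle with two cycles of nearly equal length shows that universality requires $2d\ge\lfloor n/2\rfloor$. Hence the small windows above are possible only because the pooled vector is allowed to be non-invariant.

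The sets of Sannai et al. have this freedom too, but cannot exploit it fully. They are
$$H_D=\{\sigma_D\cdots\sigma_1:\ \sigma_i\text{ is a power of the cycle }(i\ \ i{+}1\ \cdots\ n)\}.$$

**Proposition 19 (Cyclic Designs).** *Let $\ell=2$. If the model with heads $H_1,\dots,H_m$ and a common window of size $d$ is universal, then $d\ge\sqrt n/(5m)$.*

## 8 Conclusion

We studied the two reductions behind ReyNets as a single optimization problem. With $n^\alpha$ variables, the optimal number of permutations has exponent $\ell^2/(4\alpha)+\ell/2$, up to an error that tends to zero with $\alpha$. Polynomially many permutations therefore require polynomially many variables, and no averaging set permits fewer than logarithmically many.

The exact exponent at a fixed $\alpha$ remains open. In particular, we do not know whether $4/7$ is sharp for $O(n^2)$ permutations. Our constructions are probabilistic, and they give no bound on the size or the conditioning of the MLPs.

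## A Proof of Theorem 17

Put $L=\log(d/\log n)$. Taking $C$ large makes $L$ as large a constant as we need.

**Lower bound.** Apply Proposition 5 with $w=3n$ and $k=\lfloor\log n/(12L)\rfloor$. If $k=0$, then $B=1$. Otherwise, since $x\log(ed/x)$ increases for $x\le d$,
$$\log B\le k\log\frac{ed}k\le\frac{\log n}{12L}\big(L+\log(12eL)\big)\le\frac12\log n.$$
The first alternative of the proposition gives $\log_2(|H|+1)>3\sqrt n$. The second gives $|H|\ge n^{(k+1)/2}$, because $N/(dw)\ge\sqrt n$. Both imply $\log|H|=\Omega(\log^2n/L)$.

**Upper bound.** Use the flower alone, with
$$t=\lfloor d/(3\ell)^\ell\rfloor,\qquad k=\lceil4\ell\log n/L\rceil,\qquad M=n^{C_0+\ell(2k+2)+k}.$$
For large $C$, we have $t\ge\log n$ and $t/k\ge e^{L/2}\ge3$. In particular, $\binom tk\ge(t/k)^k\ge N^2$.

Order each pair so that $\nu(X)\ge\nu(Y)$. Lemma 11(b) handles the case $\nu(X)\le6\ell$. Otherwise, let $j\le k$ be the largest integer with $\ell(2j+2)<\nu(X)$, so that $j\ge2$. Lemmas 11(a) and 8 give
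$$\operatorname{col}(X,Y)\le\exp\Big(-\frac1{24}\binom tj\Big).$$

The pairs with $j=k$ contribute at most $4^Ne^{-N^2/24}=o(1)$. For each $j<k$, we have $\nu(X)\le\ell(2j+4)$, so Lemma 10 allows $\exp(O(j^\ell\log n))$ pairs. On the other hand,
$$\binom tj\ge2^{j-2}\binom t2\ge2^{j-4}\log^2n.$$
The sum over these $j$ is therefore $o(1)$ as well. So some sample of size at most $2M$ separates all binary tensors. Since $\log M=O(\log^2n/L)$, Lemma 3 completes the proof. ∎

## B Proof of Theorem 18

There are at most $(n!+1)^{2^d}\le n^{n2^d}$ decks of binary tensors, and at least $2^N/n^n$ orbits. By Lemma 3, $(2^d+1)\,n\log_2n\ge N$. This gives the lower bound.

For $\ell=2$, put $t=\lceil\log_2(35n/\log_2n)\rceil$ and use the window
$$S=[2]^2\cup\{(2i+1,2i+2):1\le i\le t\}.$$
Its size is $t+4\le\log_2(n/\log_2n)+11$. Give each placement a Poisson multiplicity of mean $n^{n/2}$. With probability $1-o(1)$, the sample has at most $2n^{n/2+2t+2}<(n-2t-2)!$ elements.

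Suppose that $X$ shows at least $\kappa$ distinct cards on placements where the cards of $X$ and $Y$ differ. Then Lemma 6 gives
$$\operatorname{col}(X,Y)\le n^{-n\kappa/17}.$$

For each color, take the largest number of node-disjoint off-diagonal entries of that color. Let $\beta(X)$ be the smaller of the two numbers. If $\beta(X)\le\beta$, then at most $2\beta$ nodes meet all off-diagonal entries of some color. The color, these nodes, their rows and columns, and the diagonal determine $X$. So there are at most $2^{(4\beta+3)n}$ such tensors.

Consider a pair with $\beta(Y)\le\beta(X)=\beta$. Place slots $1$ and $2$ so that they cover an entry where $X$ and $Y$ differ. If $j\le t$ and $2j<\beta$, we can greedily realize each of the $2^j$ color patterns on the entries $(2i+1,2i+2)$ with $i\le j$.

If $\beta\le2t$, we may thus take $\kappa=2^{\beta/2-1}$. These pairs contribute at most
$$\sum_{\beta\le2t}2^{(8\beta+6)n}\,n^{-n2^{\beta/2-1}/17}=o(1),$$
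because $(8\beta+6)2^{-\beta/2}$ is bounded. If $\beta>2t$, we may take $\kappa=2^t$. These pairs contribute at most $4^{n^2}2^{-35n^2/17}=o(1)$. Lemma 3 completes the proof. ∎

## C Proof of Proposition 19

For $g\in H_D$, the list $g^{-1}(1),\dots,g^{-1}(n)$ consists of $D-1$ arbitrary distinct nodes, followed by an arbitrary rotation of the remaining nodes in their cyclic order. Each such list occurs exactly once.

Let $I$ be the set of slots that occur in the window, so that $|I|\le2d$. If $D\le i<i'$, then $g^{-1}(i')-g^{-1}(i)\equiv i'-i+u\pmod n$ for some $0\le u<D$. The set
$$F=\{\pm(i'-i+u):\ i<i'\text{ in }I,\ 0\le u<m\}\subset\mathbb Z_n$$
has fewer than $4d^2m$ elements.

Suppose that $1\le d<\sqrt n/(5m)$. Then $4d^2m(2m+4)<n$. So we can greedily choose a set $W$ of $2m+4$ nodes, no two of which have their difference in $F$. For every $D\le m$ and $g\in H_D$, at most one node of $W$ then occupies a slot of $O=I\setminus[D-1]$.

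For a graph supported on $W$, a card depends only on which nodes of $W$ occupy which slots of $[D-1]\cup O$. At most $m$ nodes of $W$ are involved. Once the first $D-1$ nodes of the list are fixed, each remaining node of $W$ occupies each slot of $O$ in exactly one rotation, and these rotations are all distinct. Hence the distribution of the partial placement of $W$ is invariant under permutations of $W$. The deck of each head is therefore determined by the counts of induced subgraphs on at most $m$ nodes of $W$.

By the theorem of Spinoza and West, one cycle of length $2m+4$ and two cycles of length $m+2$ on $W$ have equal decks for every head. They are not isomorphic, so the model is not universal. ∎
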